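\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\convd}{\stackrel{\mathrm{d}}{\to}}

\title{A short proof of the Gumbel limit for the maximum of the periodogram in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cerovecki, Characiejus and H\"ormann showed that the maximal norm of the periodogram operator of an iid sequence in a separable Hilbert space is asymptotically Gumbel distributed. We give a short, self-contained proof, based on Taylor's formula for one explicit function and on dominated convergence. A single argument covers fixed, growing and infinite dimension. It needs only a moment of some order $r>2$, and it removes all conditions on the decay of the eigenvalues and on the growth of the dimension. With one more step, the moment condition can be weakened to $E\|X_1\|^2\log^+\|X_1\|<\infty$.

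\medskip
\noindent\textbf{Keywords:} periodogram, functional data, Gumbel distribution, Lindeberg method.

\medskip
\noindent\textbf{MSC2020:} 60G70, 60B12, 62M15, 62R10.
\end{abstract}

\section{Introduction}\label{s:intro}

A periodic signal produces a peak in the periodogram, and tests based on the height of the largest peak go back to Fisher~\cite{fisher}. To calibrate such a test, one has to know how high the largest peak is when the data are pure noise. We study this question for observations in a Hilbert space, such as vectors or curves.

We first fix the notation. Let $H_0$ be a real separable Hilbert space and let $H=H_0\oplus\ii H_0$ be its complexification. In both spaces we write $\langle\cdot,\cdot\rangle$ for the inner product and $\|\cdot\|$ for the norm. Random elements $X_1,\ldots,X_n$ of $H_0$ have the discrete Fourier transform (DFT)
\[
\mathcal X_n(\omega)=n^{-1/2}\sum_{t=1}^nX_te^{-\ii t\omega}.
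\]
The periodogram operator $\mathcal X_n(\omega)\otimes\mathcal X_n(\omega)$ has Hilbert--Schmidt norm $\|\mathcal X_n(\omega)\|^2$, so the largest peak is
\[
M_n=\max_{1\le j\le q}\|\mathcal X_n(\omega_j)\|^2,\qquad\text{where}\quad \omega_j=2\pi j/n,\quad q=\lfloor(n-1)/2\rfloor .
\]
We write $\mathcal G$ for the standard Gumbel law and $\Lambda(x)=\exp(-e^{-x})$ for its distribution function.

For iid standard normal variables, $M_n$ is the largest of $q$ independent standard exponential variables, and hence $M_n-\log q\convd\mathcal G$. Davis and Mikosch~\cite{dm} obtained the same limit for all standardized iid real variables with a moment of order $r>2$. Lin and Liu~\cite{ll} reduced this to a logarithmic moment condition and also treated stationary processes. Both papers use the Gaussian approximation of Einmahl~\cite{einmahl}.

The extension to Hilbert spaces is due to Cerovecki, Characiejus and H\"ormann~\cite{cch}. (The journal version is~\cite{cchj}. Our theorem numbers and comparisons refer to the preprint~\cite{cch}.) Their proof has three stages. In fixed dimension they truncate the data, control the resulting perturbation of the eigenvalues and eigenvectors, and apply the central limit theorem for sparsely convex sets of Chernozhukov, Chetverikov and Kato~\cite{cck17}, which rests on Nazarov's anti-concentration inequality. For growing dimension they rework the proof of that theorem to track its constants, and they estimate the coefficients of the hypoexponential distribution function. In infinite dimension they bound the remaining coordinates by Rosenthal's inequality. The last two stages restrict the dimension from opposite sides, which leads to conditions linking the moments to the eigenvalues.

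The purpose of this paper is to replace the three stages by one elementary argument. We approximate the indicator of $\{M_n\le u\}$ by
\begin{equation}\label{e:idea}
\exp\Bigl\{-\sum_{j=1}^q\bigl(\|\mathcal X_n(\omega_j)\|^2/u\bigr)^p\Bigr\},\qquad p=\lceil\log^3n\rceil .
\end{equation}
The exponent is a polynomial in the data. The inequalities of Cauchy--Schwarz and H\"older bound its derivatives without reference to coordinates. We can therefore exchange the observations for Gaussian ones directly in $H_0$, and the total error is $n^{1-r/2}$ times a power of $\log n$. No anti-concentration inequality is needed, because the Gaussian maximum has a continuous limit law. That law is found by conditioning on all but the leading principal components.

The techniques behind this argument are known. Exchanging one summand at a time is the method of Lindeberg~\cite{lindeberg}; see~\cite{pr} for its use with smooth norms in Banach spaces. Smoothed maxima were used for Gaussian comparison by Chatterjee~\cite{chatterjee} and in~\cite{cck13}, by Sun~\cite{sun} under moments of order slightly above two, and by Zhilova~\cite{zhilova} for many Euclidean norms at once. Giessing and Fan~\cite{gf} exploit the polynomial structure of $\ell_p$-norms with even $p$. The Gaussian tail asymptotics that we need are due to Zolotarev~\cite{zolotarev}. We reprove them by splitting off the leading term as in Hoeffding~\cite{hoeffding}, an argument also familiar from Breiman's lemma~\cite{breiman}.

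Gaussian approximations for maxima of norms have recently been developed for other statistics in~\cite{dkv,bd,wu}. B\"ucher and Decker~\cite{bd} work in Hilbert spaces under exponential moments and polynomial bounds on the eigenvalues. Wu~\cite{wu} obtains bounds without dimension-dependent constants for Euclidean moving sums, from a smooth comparison under three moments and an anti-concentration inequality. Our contribution is the observation that, with the function~\eqref{e:idea}, the periodogram problem requires no general approximation theorem of this kind.

Section~\ref{s:main} states the theorem and shows that it contains Theorems~1--4 of~\cite{cch}. Section~\ref{s:ext} weakens the moment condition, and Section~\ref{s:concl} concludes. All proofs are in Section~\ref{s:proofs}.

\section{Main results}\label{s:main}

Throughout, $\{X_t\}_{t\ge1}$ is an iid sequence in $H_0$ with $EX_1=0$ and $0<E\|X_1\|^2<\infty$. Its covariance operator has summable eigenvalues $\lambda_1\ge\lambda_2\ge\ldots\ge0$ with orthonormal eigenvectors $v_1,v_2,\ldots$ (A finite dimensional $H_0$ is regarded as a subspace of an infinite dimensional one, which adds zero eigenvalues.) For $x\in H_0$ and $1\le d\le\infty$, put $x^d=\sum_{k=1}^d\langle x,v_k\rangle v_k$. Let $\mathcal X_n^d$ be the DFT of $X_1^d,\ldots,X_n^d$ and let
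\[
M_n^d=\max_{1\le j\le q}\|\mathcal X_n^d(\omega_j)\|^2 .
\]
Almost surely $X_t^\infty=X_t$, and so $M_n^\infty=M_n$.

Let $m$ be the multiplicity of $\lambda_1$. For $m\le d\le\infty$ define
\begin{equation}\label{e:b}
\alpha_d=\prod_{k=m+1}^d\Bigl(1-\frac{\lambda_k}{\lambda_1}\Bigr)^{-1}
\qquad\text{and}\qquad
b_q^d=\lambda_1\log\frac{\alpha_d\,q\,(\log q)^{m-1}}{(m-1)!}.
\end{equation}
Since the eigenvalues are summable, $\alpha_d\uparrow\alpha_\infty<\infty$.

\begin{Theorem}\label{t:main}
Suppose that $E\|X_1\|^r<\infty$ for some $r>2$. Let $d_n\in\{m,m+1,\ldots\}\cup\{\infty\}$ be any sequence with a limit $d\le\infty$. Then
\begin{equation}\label{e:main}
\lambda_1^{-1}\bigl(M_n^{d_n}-b_q^{d}\bigr)\convd\mathcal G\quad\text{as}\quad n\to\infty .
\end{equation}
\end{Theorem}

We may equally centre at $b_q^{d_n}$, because $b_q^{d_n}-b_q^d=\lambda_1\log(\alpha_{d_n}/\alpha_d)\to0$.

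\subsection{The multivariate setup}

Taking $m=1$ and finite $d_n$ gives the following statement.

\begin{Corollary}\label{c:1}
Suppose that $E\|X_1\|^r<\infty$ for some $r>2$ and that $\lambda_1>\lambda_2$. If the positive integers $d_n$ are constant or tend to infinity, then $\lambda_1^{-1}M_n^{d_n}-\log(q\alpha_{d_n})\convd\mathcal G$.
\end{Corollary}

This contains Theorems~1 and~3 of~\cite{cch}, where all eigenvalues are assumed to be distinct. Their Theorem~3 also requires four moments, eventual monotonicity of $k\lambda_k$, and two upper bounds on the growth of $d_n$. The case $d_n=d=m$, $\lambda_1=1$ gives their Theorem~2.

\begin{Corollary}\label{c:2}
Suppose that $H_0=\mathbb R^d$, that $X_1$ has identity covariance matrix and that $E\|X_1\|^r<\infty$ for some $r>2$. Then $M_n-\log q-(d-1)\log\log q+\log(d-1)!\convd\mathcal G$.
\end{Corollary}

\subsection{The infinite dimensional case}

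The result for the full periodogram operator is the case $m=1$, $d_n=\infty$.

\begin{Corollary}\label{c:3}
Suppose that $E\|X_1\|^r<\infty$ for some $r>2$ and that $\lambda_1>\lambda_2$. Then
\[
\lambda_1^{-1}M_n-\log q+\sum_{k=2}^\infty\log(1-\lambda_k/\lambda_1)\convd\mathcal G .
\]
\end{Corollary}

This is the conclusion of Theorem~4 of~\cite{cch}. There it is proved for $r\ge4$, under the hypotheses of their Theorem~3 and the two summability conditions (2.9) and (2.10). To illustrate the difference, let $\lambda_k$ be of order $k^{-2}$, as for Brownian motion. Example~2 of~\cite{cch} verifies those conditions when $r>62$ and the standardized scores have uniformly bounded $r$-th moments. Corollary~\ref{c:3} applies for every $r>2$.

\section{Extension to a logarithmic moment condition}\label{s:ext}

A smaller exponent $p$ in~\eqref{e:idea} allows heavier tails, at the price of one additional estimate.

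\begin{Theorem}\label{t:log}
Theorem~\ref{t:main} remains true if its moment condition is replaced by
\begin{equation}\label{e:log}
E\bigl[\|X_1\|^2I_{\{\|X_1\|>y\}}\bigr]=o(1/\log y)\quad\text{as}\quad y\to\infty .
\end{equation}
In particular, it suffices that $E\|X_1\|^2\log^+\|X_1\|<\infty$.
\end{Theorem}

For $H_0=\mathbb R$, the last assertion was conjectured in~\cite{dm}, and Theorem~\ref{t:log} is the iid case of Theorem~2.1 of Lin and Liu~\cite{ll}.

\section{Conclusion}\label{s:concl}

The Gumbel limit holds in every separable Hilbert space under the moment conditions known for the real line. The spectrum of the covariance operator determines the normalization and is otherwise unrestricted. The comparison with Gaussian data uses only that the Fourier weights have modulus one, while their orthogonality is needed only in the Gaussian computation. We have confined ourselves to iid data. The transfer to linear processes and the construction of tests are separate steps, for which we refer to Sections~3 and~4 of~\cite{cch}.

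\section{Proofs and auxiliary lemmas}\label{s:proofs}

By rescaling we assume that $\lambda_1=1$. Let $Z_{tk}$ be iid $N(0,1)$ variables, independent of $\{X_t\}$, and put $Y_t=\sum_{k\ge1}\lambda_k^{1/2}Z_{tk}v_k$. Then $Y_t$ has the same mean and covariance operator as $X_t$, and $E\|Y_1\|^4\le3(\sum_k\lambda_k)^2<\infty$. We abbreviate $M=M_n^{d_n}$ and $b=b_q^d$. For $u>0$ and an integer $p\ge2$ we set
\[
T(u,p)=\sum_{j=1}^q\bigl(\|\mathcal X_n^{d_n}(\omega_j)\|^2/u\bigr)^p .
\]
The corresponding objects for $\{Y_t\}$ are denoted by $\mathcal Y_n^{d_n}$, $\widetilde M$ and $\widetilde T(u,p)$. Finally, $\psi(a)=\min\{a^2,a^3\}$ for $a\ge0$.

Our tool is the following inequality, in which neither the dimension nor the individual eigenvalues appear.

\begin{Proposition}\label{p:swap}
Let $n\ge3$ and $u>0$, let $p\ge\log n$ be an integer, and put $\theta=4p/\sqrt{nu}$. Then
\begin{equation}\label{e:swap}
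\bigl|Ee^{-T(u,p)}-Ee^{-\widetilde T(u,p)}\bigr|\le8n\,E\bigl[\psi(\theta\|X_1\|)+\psi(\theta\|Y_1\|)\bigr].
\end{equation}
\end{Proposition}

Theorem~\ref{t:main} follows from Proposition~\ref{p:swap} and the Gaussian case, Lemma~\ref{l:gauss}. The proposition follows from a Taylor estimate, Lemma~\ref{l:taylor}. Section~\ref{s:prooflog} is needed only for Theorem~\ref{t:log}.

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume that $r\le3$. Let $p=\lceil\log^3n\rceil$. Fix $x\in\mathbb R$ and $\delta>0$, and put $u=b+x$, so that $u\sim\log n$. Since $(M/u)^p\le T(u,p)\le q(M/u)^p$, we have for large $n$
\begin{align*}
M\le u-\delta\quad&\Longrightarrow\quad T(u,p)\le qe^{-p\delta/u},\\
M>u+\delta\quad&\Longrightarrow\quad T(u,p)\ge p\delta/u .
\end{align*}
The first bound tends to $0$ and the second to $\infty$. Hence
\begin{equation}\label{e:sandwich}
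P(M\le b+x-\delta)-o(1)\le Ee^{-T(b+x,p)}\le P(M\le b+x+\delta)+o(1).
\end{equation}
The same inequalities hold for $\widetilde M$ and $\widetilde T$. By Lemma~\ref{l:gauss}, $\widetilde M-b\convd\mathcal G$. As $\delta$ is arbitrary, it follows that $Ee^{-\widetilde T(b+x,p)}\to\Lambda(x)$.

Because $\psi(a)\le a^r$, the right-hand side of~\eqref{e:swap} is $O(n\theta^r)=O(n^{1-r/2}\log^{5r/2}n)=o(1)$. Thus $Ee^{-T(b+x,p)}\to\Lambda(x)$ for every $x\in\mathbb R$. Applying~\eqref{e:sandwich} with $x-\delta$ and $x+\delta$ in place of $x$, we get
\[
\Lambda(x-\delta)\le\liminf_{n\to\infty}P(M\le b+x)\le\limsup_{n\to\infty}P(M\le b+x)\le\Lambda(x+\delta).
\]
Letting $\delta\to0$ proves~\eqref{e:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:swap}]
Regard $H^q$ as a real vector space. For $z=(z_1,\ldots,z_q)\in H^q$ put
\begin{equation}\label{e:F}
|z|=\Bigl(\sum_{j=1}^q\|z_j\|^{2p}\Bigr)^{1/(2p)}\qquad\text{and}\qquad F(z)=\exp(-|z|^{2p}).
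\end{equation}
The function $F$ is smooth, since $|z|^{2p}$ is a continuous polynomial. Let $Q_z(h)=F(z)+DF(z)(h)+\frac12D^2F(z)(h,h)$ be its second order Taylor polynomial at $z$.

Define linear maps $L_t\colon H_0\to H^q$ and random elements $W_t$ by
\[
L_tx=(nu)^{-1/2}\bigl(e^{-\ii t\omega_j}x^{d_n}\bigr)_{1\le j\le q},
\qquad
W_t=\sum_{s=1}^{t-1}L_sX_s+\sum_{s=t+1}^nL_sY_s .
\]
Then $e^{-T(u,p)}=F(\sum_tL_tX_t)$ and $e^{-\widetilde T(u,p)}=F(\sum_tL_tY_t)$, and telescoping gives
\begin{equation}\label{e:tele}
e^{-T(u,p)}-e^{-\widetilde T(u,p)}=\sum_{t=1}^n\bigl\{F(W_t+L_tX_t)-F(W_t+L_tY_t)\bigr\}.
\end{equation}
From $q^{1/(2p)}\le e^{1/2}<2$ we obtain $2p|L_tx|\le\theta\|x\|$. Hence, by Lemma~\ref{l:taylor},
\begin{equation}\label{e:rem}
|F(z+L_tx)-Q_z(L_tx)|\le8\psi(\theta\|x\|)\qquad\text{for all }z\in H^q,\ x\in H_0 .
\end{equation}
In particular, $Q_{W_t}(L_tX_t)$ and $Q_{W_t}(L_tY_t)$ are integrable.

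For fixed $z$, the map $x\mapsto Q_z(L_tx)$ is the sum of the constant $F(z)$, a bounded linear functional and a bounded quadratic form $\langle Bx,x\rangle$. Its expectation at $X_t$ and at $Y_t$ is therefore the same, namely $F(z)+\sum_k\lambda_k\langle Bv_k,v_k\rangle$. Since $W_t$ is independent of $(X_t,Y_t)$, we conclude that $EQ_{W_t}(L_tX_t)=EQ_{W_t}(L_tY_t)$. Taking expectations in~\eqref{e:tele} and using~\eqref{e:rem} yields~\eqref{e:swap}.
\end{proof}

\subsection{Domain of attraction of the Gumbel distribution}

\begin{lem}\label{l:gauss}
The variables $\xi_j=\|\mathcal Y_n^{d_n}(\omega_j)\|^2$, $1\le j\le q$, are iid, and $qP(\xi_1>b+x)\to e^{-x}$ for every $x\in\mathbb R$. Consequently, $\widetilde M-b\convd\mathcal G$.
\end{lem}

\begin{proof}
The $2q$ vectors $\sqrt{2/n}\,(\cos t\omega_j)_{t\le n}$ and $\sqrt{2/n}\,(\sin t\omega_j)_{t\le n}$ are orthonormal in $\mathbb R^n$. Hence the variables $\eta_{kj}=n^{-1}|\sum_{t=1}^nZ_{tk}e^{-\ii t\omega_j}|^2$ are iid standard exponential, and the $\xi_j=\sum_{k=1}^{d_n}\lambda_k\eta_{kj}$ are iid.

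Let $\eta_1,\eta_2,\ldots$ be iid standard exponential. Then $\xi_1$ is distributed as $\Gamma+R_{d_n}$, where $\Gamma=\eta_1+\ldots+\eta_m$ and $R_l=\sum_{k=m+1}^l\lambda_k\eta_k$. Note that $Ee^{R_l}=\alpha_l<\infty$ for $m\le l\le\infty$. The gamma variable $\Gamma$ has the tail $P(\Gamma>y)=e^{-y}w(y)$, where
\[
w(y)=e^y\quad\text{for }y<0,\qquad w(y)=\sum_{k=0}^{m-1}\frac{y^k}{k!}\quad\text{for }y\ge0 .
\]
The function $w$ is positive and non-decreasing. Conditioning on $R_{d_n}$ gives
\begin{equation}\label{e:tail}
P(\xi_1>y)=e^{-y}E\bigl[e^{R_{d_n}}w(y-R_{d_n})\bigr],\qquad y\in\mathbb R .
\end{equation}
Take $y=u=b+x$. The ratio $w(u-R_{d_n})/w(u)$ lies between $w(u-R_\infty)/w(u)$ and $1$, so it tends to $1$ almost surely. Also $R_{d_n}\to R_d$. By dominated convergence, with majorant $e^{R_\infty}$, and by~\eqref{e:b},
\[
qP(\xi_1>u)\sim qe^{-u}w(u)\,\alpha_d\sim qe^{-b-x}\,\frac{(\log q)^{m-1}}{(m-1)!}\,\alpha_d=e^{-x}.
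\]
Finally, $P(\widetilde M\le u)=(1-P(\xi_1>u))^q\to\Lambda(x)$.
\end{proof}

\subsection{The logarithmic moment condition}\label{s:prooflog}

\begin{proof}[Proof of Theorem~\ref{t:log}]
Both $X_1$ and $Y_1$ satisfy~\eqref{e:log}. For $y\ge0$ we have
\[
\psi(\theta y)\le\theta^2y^2I_{\{y>n^{1/4}\}}+\theta^3n^{1/4}y^2,
\]
and $n\theta^2\le32(p/\log n)^2\log n$ if $u\ge\frac12\log n$. So there are positive numbers $\varepsilon_n\to0$ such that the right-hand side of~\eqref{e:swap} is at most
\begin{equation}\label{e:eps}
(p/\log n)^3\varepsilon_n\qquad\text{for all }p\ge\log n\text{ and }u\ge\tfrac12\log n .
\end{equation}
Choose $p=\lceil\varepsilon_n^{-1/4}\log n\rceil$ and let $u=b+x$. Then~\eqref{e:eps} tends to $0$ and $p/u\to\infty$. The proof of Theorem~\ref{t:main} therefore carries over, except for the first inequality in~\eqref{e:sandwich}. We prove that inequality for $\{X_t\}$, which includes $\{Y_t\}$ as a special case.

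Fix $A>0$, and put $u_0=u+A$ and $p_0=\lceil2u_0\rceil$. For $0\le y\le u_0$ we have $(y/u_0)^{p_0}\le e^{2(y-u_0)}$. By~\eqref{e:tail}, $e^yP(\xi_1>y)$ is non-decreasing in $y$. Using $1-e^{-\sum_jy_j}\le\sum_j\min\{1,y_j\}$ for $y_j\ge0$, we obtain
\begin{align*}
1-Ee^{-\widetilde T(u_0,p_0)}
&\le qE\min\{1,e^{2(\xi_1-u_0)}\}
=q\int_0^\infty2e^{-2s}P(\xi_1>u_0-s)\,ds\\
&\le2qP(\xi_1>u_0)\to2e^{-x-A}.
\end{align*}
Since $p_0\sim2\log n$, the bound~\eqref{e:eps} also tends to $0$ for the pair $(u_0,p_0)$. Together with $I_{\{y>1\}}\le2(1-e^{-y})$ for $y\ge0$, this gives
\[
\limsup_{n\to\infty}P\bigl(T(u_0,p_0)>1\bigr)\le4e^{-x-A}.
\]
For large $n$ we have $p\ge p_0$. On the event $\{M\le u-\delta,\ T(u_0,p_0)\le1\}$ it then holds that
\[
T(u,p)\le\Bigl(\frac Mu\Bigr)^{p-p_0}\Bigl(\frac{u_0}u\Bigr)^{p_0}T(u_0,p_0)\le\exp\Bigl\{\frac{Ap_0-\delta(p-p_0)}u\Bigr\}\to0 .
\]
Hence $\limsup_n\{P(M\le u-\delta)-Ee^{-T(u,p)}\}\le4e^{-x-A}$. Letting $A\to\infty$ gives the required inequality.
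\end{proof}

\subsection{Auxiliary lemma}

\begin{lem}\label{l:taylor}
Let $p\ge2$ be an integer, let $F$ be given by~\eqref{e:F}, and let $Q_z$ be its second order Taylor polynomial at $z$. Then
\[
|F(z+h)-Q_z(h)|\le8\psi(2p|h|)\qquad\text{for all }z,h\in H^q .
\]
\end{lem}

\begin{proof}
Put $a=2p|h|$ and consider the polynomial
\[
g(s)=|z+sh|^{2p}=\sum_{j=1}^q\bigl(\|z_j\|^2+2s\operatorname{Re}\langle z_j,h_j\rangle+s^2\|h_j\|^2\bigr)^p,\qquad s\in\mathbb R .
\]
By the Cauchy--Schwarz inequality, its coefficients are bounded in absolute value by those of $\sum_j(\|z_j\|+s\|h_j\|)^{2p}$. For $k=1,2,3$, H\"older's inequality then gives
\[
|g^{(k)}(0)|\le(2p)^k\sum_{j=1}^q\|z_j\|^{2p-k}\|h_j\|^k\le a^k|z|^{2p-k}\le a^k\bigl(1+g(0)\bigr).
\]
Replacing $z$ by $z+sh$ shows that $|g^{(k)}|\le a^k(1+g)$ on all of $\mathbb R$. Let $\varphi(s)=F(z+sh)=e^{-g(s)}$. Since $g\ge0$ and $(1+g)^3e^{-g}\le27e^{-2}<4$, we have
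\[
|\varphi''|=|(g')^2-g''|\,e^{-g}\le8a^2
\qquad\text{and}\qquad
|\varphi'''|=|3g'g''-(g')^3-g'''|\,e^{-g}\le20a^3 .
\]
By Taylor's formula, $F(z+h)-Q_z(h)=\varphi(1)-\varphi(0)-\varphi'(0)-\frac12\varphi''(0)$ is bounded in absolute value both by $\sup|\varphi''|$ and by $\frac16\sup|\varphi'''|$, and hence by $8\psi(a)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{breiman} L.~Breiman. On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.}, 10:323--331, 1965.

\bibitem{bd} A.~B\"ucher and C.~Decker. Simultaneous change-point inference for high-dimensional functional time series. arXiv:2609.05077, 2026.

\bibitem{cch} C.~Cerovecki, V.~Characiejus, and S.~H\"ormann. The maximum of the periodogram of Hilbert space valued time series. arXiv:2007.02188, July 2020.

\bibitem{cchj} C.~Cerovecki, V.~Characiejus, and S.~H\"ormann. The maximum of the periodogram of a sequence of functional data. \emph{J. Amer. Statist. Assoc.}, 118:2712--2720, 2023.

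\bibitem{chatterjee} S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

\bibitem{cck13} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819, 2013.

\bibitem{cck17} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45:2309--2352, 2017.

\bibitem{dm} R.~A. Davis and T.~Mikosch. The maximum of the periodogram of a non-Gaussian sequence. \emph{Ann. Probab.}, 27:522--536, 1999.

\bibitem{dkv} C.~Decker, D.~Kong, and S.~Volgushev. Simultaneous hypothesis testing for comparing many functional means. arXiv:2506.11889, 2025.

\bibitem{einmahl} U.~Einmahl. Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \emph{J. Multivariate Anal.}, 28:20--68, 1989.

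\bibitem{fisher} R.~A. Fisher. Tests of significance in harmonic analysis. \emph{Proc. Roy. Soc. London Ser. A}, 125:54--59, 1929.

\bibitem{gf} A.~Giessing and J.~Fan. Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099, 2020.

\bibitem{hoeffding} W.~Hoeffding. On a theorem of V.~M. Zolotarev. \emph{Teor. Veroyatnost. i Primenen.}, 9:96--99, 1964.

\bibitem{ll} Z.~Lin and W.~Liu. On maxima of periodograms of stationary processes. \emph{Ann. Statist.}, 37:2676--2695, 2009. arXiv:0801.1357.

\bibitem{lindeberg} J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225, 1922.

\bibitem{pr} V.~Paulauskas and A.~Ra\v{c}kauskas. \emph{Approximation Theory in the Central Limit Theorem: Exact Results in Banach Spaces}. Kluwer, Dordrecht, 1989.

\bibitem{sun} Q.~Sun. Gaussian approximations for maxima of random vectors under $(2+\iota)$-th moments. arXiv:1905.11014, 2019.

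\bibitem{wu} W.~B. Wu. Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796, 2026.

\bibitem{zhilova} M.~Zhilova. Simultaneous likelihood-based bootstrap confidence sets for a large number of models. arXiv:1506.05779, 2015.

\bibitem{zolotarev} V.~M. Zolotarev. Concerning a certain probability problem. \emph{Teor. Veroyatnost. i Primenen.}, 6:219--222, 1961.

\end{thebibliography}

\end{document}
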